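# Stability Analysis of Sequential and Parallel Training of ReLU Networks: A Sharp Heterogeneity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Split Learning (SSL) passes one model from client to client, whereas Federated Averaging (FedAvg) averages models trained in parallel. Existing bounds separate them only through error terms that vanish with the learning rate $\eta$. We prove a qualitative separation. Near a nondegenerate minimum of a ReLU network of any depth, SSL keeps an error of $O(\eta)$ for exponentially many rounds, for any heterogeneity and any number $K$ of local steps. FedAvg with $M$ clients has a phase transition at $M(K-1)\zeta^2=\sigma^2$, where $\zeta^2$ and $\sigma^2$ are the gradient variances between and within clients. If all weights are below this threshold, FedAvg behaves like SSL. If all are above it, its loss rises within polynomially many rounds to a level that does not depend on $\eta$. When a dataset is dealt at random into many shards of size $n$ and the batch size is $b$, the threshold is asymptotically $(M-1)(K-1)b=n-1$, independently of the architecture and the loss. We also compute the limiting error exactly on split quadratics, and show that root-mean-square aggregation removes the instability.

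## 1 Introduction

In Federated Learning and Split Learning, $M\ge2$ clients jointly minimize

$$
F(x)=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x)=\frac1{|\mathcal D_m|}\sum_{\xi\in\mathcal D_m}f_m(x;\xi),\qquad x\in\mathbb R^d,
$$

where $\mathcal D_m$ is the finite dataset of client $m$. A minibatch drawn with replacement can be treated as a single sample $\xi$.

FedAvg (McMahan et al., 2017) trains copies of the model in parallel and averages them. Split Learning cuts the network into a client side and a server side. SSL (Gupta and Raskar, 2018) trains both sides with one client after another. SplitFed (Thapa et al., 2022) has two versions. SFLV1 averages both sides and has the iterates of FedAvg. SFLV2 averages the client side and trains the server side in sequence.

**Motivation.** Li and Lyu (2023a) proved that the drift terms in the strongly convex guarantee of SSL are $M$ times smaller than those of FedAvg. Their CIFAR-10 experiments with ten clients show a further effect. With two classes per client, FedAvg reaches about 81% accuracy at both $K=5$ and $K=20$. With one class per client it falls from 69% to 25%, while SSL stays at 85%. Their bounds contain no such transition: they predict that both methods degrade gradually and in the same way.

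**Our focus: long-run stability.** Under global smoothness and bounded heterogeneity, the error terms of both methods tend to zero with $\eta$, uniformly in the number of rounds. A ReLU network satisfies neither assumption in general, because a neuron can be rescaled without changing the loss. We ask whether a small learning rate keeps the loss small once a minimum has been found.

**Update rule.** Algorithm 1 covers all the methods above. The set $P$ contains the coordinates trained in parallel. It is empty for SSL, equals $\{1,\dots,d\}$ for FedAvg, and is the client side for SFLV2.

> **Algorithm 1: one round, from $x^r$ to $x^{r+1}$**
>
> 1. Sample an ordered list of $S$ distinct clients uniformly. Full participation means $S=M$.
> 2. For each client in the list:
>    - initialize the coordinates in $P$ from $x^r$, and the others from the preceding client (from $x^r$ for the first client);
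>    - take $K$ SGD steps of size $\eta$, sampling local data with replacement.
> 3. On $P$, let $x^{r+1}$ be the mean of the $S$ results. Elsewhere, use the last client's result.

## 2 Contributions

**Brief literature review.** Li and Lyu (2023a,b; 2025) gave upper and lower bounds for sequential training. Recent convex theory covers Random Reshuffling with large steps (Liu, 2026) and FedAvg under second-order heterogeneity (Patel et al., 2026). These results assume global smoothness.

Two other lines of work are closer to ours. First, gradient flow conserves the imbalance between the incoming and outgoing weights of a ReLU neuron (Du et al., 2018). Discrete steps break this law (Kunin et al., 2021), and SGD moves toward a noise equilibrium (Ziyin et al., 2024). Our stable phase is a counterpart of that equilibrium. Second, Lim et al. (2025) derived a modified loss for one round of FedAvg; see also the expansion of Nichol et al. (2018). It has a negative heterogeneity term and a positive gradient-norm term, and Lim et al. argued that the former favors sharp minima. Our coefficient $\lambda$ is the analogous combination for sampling with replacement. To our knowledge, no earlier work proves a phase transition in the long-run loss.

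**Challenges.** A modified loss is an expansion on a fixed compact set, where its correction is $O(\eta)$. To obtain an error independent of $\eta$, we must follow a random trajectory out of every such set, until some effective learning rate is of order one. In a deep network the rescalings overlap, and the weights have very different scales by then. We use coordinates whose error bounds are uniform over all rescalings, and a Lyapunov function whose drift tolerates small relative errors.

**Contributions.**

- We prove exponentially long stability on one side of an explicit threshold, and a loss increase independent of $\eta$ on the other (Section 3.2). Both results allow any depth, stochastic gradients and partial participation.
- We show that SSL is always stable. We locate the transition of FedAvg exactly for one hidden layer, and asymptotically for random shards at any depth. We also treat SFLV2 and give a stable aggregation rule (Section 3.3).
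- We compute the persistent error of FedAvg on split quadratics, where it would have no client drift without the split (Section 4).

## 3 Stability theory

Products, quotients, powers, exponentials and logarithms of vectors are taken coordinatewise.

### 3.1 Assumptions

**Assumption 1 (Rescaling).** There is a nonzero subspace $\mathcal A\subset\mathbb R^d$ such that $f_m(e^sx;\xi)=f_m(x;\xi)$ for all $s\in\mathcal A$ and all $m,\xi,x$. Every nonzero $s\in\mathcal A$ has a negative entry.

Every fully connected ReLU network with a hidden layer satisfies this assumption, for any loss. Assign a number $\tau_j$ to each hidden neuron, and zero to the inputs, outputs and bias units. The weight from $j$ to $j'$ receives the entry $\tau_{j'}-\tau_j$. These entries sum to zero along every path from an input or bias unit to an output, which gives the second property.

**Assumption 2 (Nondegenerate minimum).** There is a point $x^*$ with no zero coordinate near which all sample losses are $C^2$. It satisfies $\nabla F(x^*)=0$ and $\nabla^2F(x^*)\succeq0$, and the kernel of this Hessian is $\{sx^*:s\in\mathcal A\}$.

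Thus the rescalings are the only flat directions. For example, take least squares with every input occurring twice, labeled by the output of the network $x^*$ plus or minus one. Assumption 2 then holds if no weight or pre-activation is zero and the Jacobian of the outputs has rank $d-\dim\mathcal A$. We write $F^*=F(x^*)$ and $\Gamma=\{e^sx^*:s\in\mathcal A\}$.

**Assumptions on the stochasticity.** For each coordinate $i$, define

$$
\zeta_i^2=\frac1M\sum_m\big(\partial_iF_m(x^*)\big)^2,\qquad
\sigma_i^2=\frac1M\sum_m\operatorname{Var}_\xi\big(\partial_if_m(x^*;\xi)\big).
$$

Discard the coordinates on which all $s\in\mathcal A$ vanish. Group the others into *blocks*, putting $i$ and $j$ together if $s_i=s_j$ for all $s\in\mathcal A$. For a block $B$, let $s_B$ be this common value, and let $\zeta_B^2$ and $\sigma_B^2$ be the sums over $B$. With one hidden layer, each neuron has two blocks: its incoming weights with its bias, and its outgoing weights.

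**Assumption 3.** $\sigma_B^2>0$ for every block $B$.

We place no restriction on the heterogeneity.

### 3.2 Stability analysis of Algorithm 1

Let $\chi=\frac{M(S-1)}{S(M-1)}$, which equals one under full participation. Define

$$
\lambda_i=\begin{cases}\zeta_i^2+\sigma_i^2,&i\notin P,\\ \sigma_i^2/S-(K\chi-1)\zeta_i^2,&i\in P,\end{cases}
\qquad \lambda_B=\sum_{i\in B}\lambda_i. \tag{1}
$$

Replacing $x^*$ by $e^sx^*$ multiplies $\lambda_B$ by $e^{-2s_B}$, so its sign is constant on $\Gamma$. Let

$$
T_\varepsilon=\min\{r:F(x^r)\ge F^*+\varepsilon\}.
$$

**Theorem 1 (Stable phase).** *Let Assumptions 1–3 hold, and let $\lambda_B>0$ for every block. For every $\hat x\in\Gamma$ and $\varepsilon>0$, there are constants $c,C>0$ and a neighborhood $U$ of $\hat x$ with the following property. For all $x^0\in U$, all sufficiently small $\eta$ and all $R$, there is an event $\Omega_R\subset\{T_\varepsilon>R\}$ such that*

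$$
\Pr(\Omega_R)\ge1-6Re^{-c/\eta},\qquad
\mathbb E\big[\,|F(x^R)-F^*|\,\mathbf 1_{\Omega_R}\big]\le\varepsilon e^{-c\eta R}+C\eta .
$$

Call a nonempty union $I$ of blocks *closed* if $s\mathbf 1_I\in\mathcal A$ for all $s\in\mathcal A$. The union of all blocks is closed. With one hidden layer, so is the union of the two blocks of any neuron.

**Theorem 2 (Unstable phase).** *Let Assumptions 1–3 hold, together with one of the following conditions:*

- *(i) $\lambda_B<0$ for all blocks in some closed set $I$;*
- *(ii) some nonzero $t\in\mathcal A$ satisfies $t_B\lambda_B>0$ whenever $t_B\ne0$.*

*For almost every $\hat x\in\Gamma$ and every $\delta>0$, there are constants $\varepsilon,C>0$ and a neighborhood $U$ of $\hat x$ such that, for all $x^0\in U$ and all sufficiently small $\eta$,*

$$
\Pr\big(T_\varepsilon\le\eta^{-C}\big)\ge1-\delta .
$$

*The level $\varepsilon$ does not depend on $\eta$. Under (ii), the conclusion holds for every $\hat x\in\Gamma$.*

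We call a method *stable* or *unstable* if it satisfies the corresponding conclusion. The two conclusions exclude each other. An unstable method loses accuracy even when it starts exactly at a minimizer, and a smaller learning rate only postpones this.

**The effective learning rate.** Training near $e^sx^*$ is equivalent to training near $x^*$ with coordinatewise learning rates $\eta e^{-2s}$. A block with small weights therefore has a large effective rate.

**Effect of local steps.** Two effects move $s$. Beyond the change produced by gradient flow, an SGD step adds its own square to each squared weight. Small weights take large steps, so this restores balance. Averaging subtracts the variance among the clients from each squared weight, and has the opposite effect. The first effect grows like $K$, while the heterogeneous part of the second grows like $K^2$. Their difference is $K\lambda_i$.

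### 3.3 SSL vs FedAvg on heterogeneous data

Until the last paragraph of this section, let $S=M$. Call a block *above* the threshold if $M(K-1)\zeta_B^2>\sigma_B^2$, and *below* it if the reverse strict inequality holds.

**Corollary 1.** *Consider a fully connected ReLU network under Assumptions 2 and 3, with no block exactly at the threshold.*

1. *SSL is stable for every $K$ and every level of heterogeneity.*
2. *With one hidden layer, FedAvg is stable for $K<K^*$ and unstable for $K>K^*$, where*
$$K^*=1+\min_B\frac{\sigma_B^2}{M\zeta_B^2}.$$
3. *At any depth, suppose that the blocks within each layer lie on the same side of the threshold. Then FedAvg is stable if every layer is below it, and unstable otherwise.*
4. *SFLV2 is stable if all client-side blocks are below the threshold. It is unstable if the incoming blocks of a single cut-layer neuron, including its bias, are all above it.*

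**Random shards have a universal threshold.** The factor $M$ in the threshold makes even the sampling fluctuations of an "IID" partition matter. Consider a dataset of $N=Mn$ samples, with $n\ge2$, that satisfies Assumptions 1 and 2. Let $g_1,\dots,g_N$ be its sample gradients at $x^*$. Suppose that $v_i=\frac1N\sum_jg_{j,i}^2>0$ for all $i$, and put $\kappa=\max_{i,j}g_{j,i}^2/v_i$.

**Corollary 2.** *Deal this dataset uniformly at random into $M$ shards of size $n$, and use minibatches of size $b$. Put*

$$
\Theta=\frac{(M-1)(K-1)\,b}{n-1}.
$$

*There are absolute constants $c,C>0$ such that, for each $\gamma\in(0,1)$, the following holds with probability at least $1-Cd\,e^{-c\gamma^2M/\kappa}$ over the partition. For all $K$ and $b$, FedAvg is stable if $\Theta\le1-\gamma$ and unstable if $\Theta\ge1+\gamma$, while SSL is always stable.*

For $M\gg\kappa\log d$, the location of the transition is thus independent of the network, the loss and the data. It lies roughly where all clients together draw as many samples in a round as one shard contains.

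**A stable aggregation rule.** The instability comes from the arithmetic mean, and it can be removed without extra communication.

**Corollary 3.** *In step 3 of Algorithm 1, replace each mean by the root mean square of the $S$ values, with the sign of their mean. Under Assumptions 1–3, the resulting method is stable for all $P$, $S$ and $K$.*

**Partial participation.** Theorems 1 and 2 allow $S<M$. SSL remains stable, and the threshold of FedAvg becomes $S(K\chi-1)\zeta_B^2=\sigma_B^2$. Since $\chi>1/2$ for $S\ge2$, every block with $\zeta_B>0$ crosses it at a finite $K$, even if only two clients are averaged per round.

## 4 Exact error on split quadratic functions

Theorem 2 shows that the loss reaches a fixed level. In the following model we can also show that the error persists, and compute it.

Take the sample loss $\frac12(w-\xi)^2$ and split the scalar $w$ into a client-side weight $u$ and a server-side weight $a$:

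$$
f_m(u,a;\xi)=\tfrac12(au-\xi)^2 .
$$

Let $\mu_m$ be the mean of $\mathcal D_m$. Let $\bar w$ and $\zeta^2$ be the mean and variance of the $\mu_m$, and let $\sigma^2$ be the average variance within a client. Without the split all local Hessians agree, as in Group 1 of Li and Lyu (2023a). FedAvg is then unbiased, and its stationary error is $O(\eta)$ for every $\zeta$.

Write $\Sigma_k(\theta)=1+\theta+\dots+\theta^{k-1}$ and

$$
Q(\theta)=\zeta^2\,\theta\,\Sigma_K(\theta)\Sigma_{K-1}(\theta)-\sigma^2\Big[K-\big(1-\tfrac1M\big)\Sigma_K(\theta^2)\Big].
$$

**Theorem 3.** *Let $\bar w\ne0$, $\sigma>0$ and $S=M$, and start at a minimizer with $a^2\ne u^2$. Let $\eta\to0$, with $R=R(\eta)$ any integer in $[\eta^{-3},e^{1/\sqrt\eta}]$.*

- *For SSL, and for FedAvg with $M(K-1)\zeta^2<\sigma^2$, the error $F(x^R)-F^*$ tends to zero in probability.*
- *For FedAvg with $M(K-1)\zeta^2>\sigma^2$, the polynomial $Q$ has a unique root $\theta_*\in(0,1)$, and $\eta\|x^R\|^2\to1-\theta_*$ in probability. The error converges in distribution to a random variable with mean*
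$$\frac{\sigma^2}{2M}\cdot\frac{1-\theta_*}{1+\theta_*}.$$

Above the threshold, FedAvg therefore ends up with the effective learning rate $1-\theta_*$, however small $\eta$ is. The limiting mean error rises continuously from zero at the threshold. As $\zeta\to\infty$ it tends to $\sigma^2/(2M)$, which is the error of averaging one sample from each client.

## 5 Conclusion

Near a nondegenerate minimum of a ReLU network, SSL is stable at every level of heterogeneity. FedAvg becomes unstable at an explicit threshold that decreases with the number of clients and local steps. This agrees qualitatively with the contrast between moderate and extreme heterogeneity observed by Li and Lyu (2023a). Appendix F states the limits of the theory.

## References

- Adamczak, Chafaï and Wolff (2016). Circular law for random matrices with exchangeable entries. *Random Structures & Algorithms* 48.
- Collins, Hassani, Mokhtari and Shakkottai (2022). FedAvg with fine tuning: Local updates lead to representation learning. arXiv:2205.13692.
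- Dinh, Pascanu, Bengio and Bengio (2017). Sharp minima can generalize for deep nets. *ICML*.
- Du, Hu and Lee (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*.
- Gu, Lyu, Huang and Arora (2023). Why (and when) does Local SGD generalize better than SGD? *ICLR*.
- Gupta and Raskar (2018). Distributed learning of deep neural network over multiple agents. *J. Netw. Comput. Appl.* 116.
- Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.
- Khandelwal, Crawshaw and Liu (2026). How edge of stability hinders SCAFFOLD in federated optimization. arXiv:2608.25873.
- Kunin, Sagastuy-Brena, Ganguli, Yamins and Tanaka (2021). Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*.
- Li and Lyu (2023a). Convergence analysis of sequential split learning on heterogeneous data. arXiv:2302.01633.
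- Li and Lyu (2023b). Convergence analysis of sequential federated learning on heterogeneous data. *NeurIPS*.
- Li and Lyu (2025). Sharp bounds for sequential federated learning on heterogeneous data. *JMLR* 26.
- Lim, Kim and Moon (2025). Convergence analysis of federated learning methods using backward error analysis. arXiv:2503.03139.
- Liu (2026). Random Reshuffling dominates stochastic gradient descent. arXiv:2606.32005.
- McMahan, Moore, Ramage, Hampson and Agüera y Arcas (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Nichol, Achiam and Schulman (2018). On first-order meta-learning algorithms. arXiv:1803.02999.
- Patel, Islamov, Stich, Lucchi, Gorbunov and Wang (2026). What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
- Stewart (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112.
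- Thapa, Chamikara, Camtepe and Sun (2022). SplitFed: When federated learning meets split learning. *AAAI*.
- Todd (1990). A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.* 38.
- Ziyin, Wang, Li and Wu (2024). Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*.

# Appendix

## A Notations and technical lemmas

### A.1 Notations

Norms are Euclidean. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on the problem and on $K,S,P,\hat x$. They never depend on $\eta$ or the round. Within a round we write $x=x^r$ and $x^+=x^{r+1}$, and $\mathbb E_r$ denotes expectation given the past.

By Assumption 1 and compactness of the unit sphere,

$$
\min_is_i\le-c\|s\|,\qquad \max_is_i\ge c\|s\|\qquad(s\in\mathcal A). \tag{2}
$$

Differentiating the invariance in Assumption 1 gives, for every sample loss $f$ and every $z$ near $x^*$,

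$$
\nabla f(e^sz)=e^{-s}\nabla f(z),\qquad \langle tz,\nabla f(z)\rangle=0\qquad(s,t\in\mathcal A). \tag{3}
$$

Put $\omega_i=1$ for $i\in P$ and $\omega_i=1/S$ otherwise. For $x$ in the orthant of $x^*$, put

$$
\ell(x)=\log(x/x^*),\qquad \rho(x)=\operatorname{dist}(\ell(x),\mathcal A).
$$

### A.2 Technical lemmas

We use a theorem of Stewart (1989) and Todd (1990). For a fixed subspace $\mathcal A$, the projections onto $\mathcal A$ that are orthogonal for an inner product $\sum_iD_iy_iz_i$ have Euclidean operator norms bounded uniformly over all weights $D_i>0$.

**Lemma 1 (Coordinates).** *For $x$ in the orthant of $x^*$, there is a unique $s(x)\in\mathcal A$ such that*

$$
\omega\big(x^2-e^{2s(x)}x^{*2}\big)\perp\mathcal A. \tag{4}
$$

*It is smooth in $x$ and satisfies $\|\ell(x)-s(x)\|\le C\rho(x)$. There is also $\rho_0>0$ such that $\rho(x)\le\rho_0$ implies $F(x)-F^*\asymp\rho(x)^2$ and $\|x\nabla F(x)\|\asymp\rho(x)$.*

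*Proof.* Condition (4) is the optimality condition for minimizing $\sum_i\omega_i(\frac12e^{2s_i}x_i^{*2}-s_ix_i^2)$ over $\mathcal A$. This function is coercive with positive definite Hessian, which gives existence, uniqueness and smoothness.

By the mean value theorem, $\omega_i(x_i^2-e^{2s_i}x_i^{*2})=D_i(\ell_i-s_i)$ for some $D_i>0$. Thus $s=\Pi_D\ell$ for a weighted projection $\Pi_D$ onto $\mathcal A$. For every $t\in\mathcal A$ we have $\ell-s=(\mathrm{Id}-\Pi_D)(\ell-t)$, and the Stewart–Todd theorem gives the bound.

The function $\ell\mapsto F(x^*e^\ell)$ depends only on the component of $\ell$ in $\mathcal A^\perp$, whose norm is $\rho$. On $\mathcal A^\perp$ it has a nondegenerate minimum at zero by Assumption 2. Its gradient is $x\nabla F(x)$. This proves the last claim. ∎

**Lemma 2 (One round).** *Write $s=s(x)$, $\rho=\rho(x)$, $p=\eta e^{-2s}$ and $\bar p=\max_ip_i$. There is $c_0\in(0,\rho_0]$ such that the following holds, uniformly in $s$, whenever $\rho,\bar p\le c_0$.*

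*(a) Let $\bar G^*=\frac1S\sum_{m,k}\nabla f_m(x^*;\xi_{m,k})$, summed over the samples of the round. Then*

$$
\ell(x^+)-\ell(x)=-\frac{p\,\bar G^*}{\omega x^*}+O\big(\bar p(\rho+\bar p)\big).
$$

*(b) There are random variables $\Lambda_B$ with $|\Lambda_B|\le C$ and $\mathbb E_r\Lambda_B=\lambda_B+O(\rho+\bar p)$ such that*

$$
\big\langle t,\omega\big((x^+)^2-x^2\big)\big\rangle=\eta^2K\sum_Bt_Be^{-2s_B}\Lambda_B\qquad(t\in\mathcal A).
$$

*Proof.* Write every local iterate as $e^sz$, keeping $s$ fixed during the round. By (3), a local step is $z\mapsto z-pg$ with $g=\nabla f_m(z;\xi)$. By Lemma 1, the initial value $y=e^{-s}x$ is within $O(\rho)$ of $x^*$. By induction over the $SK$ steps, every $z$ is within $O(\rho+\bar p)$ of $x^*$. Hence

$$
g_{m,k}=\nabla f_m(x^*;\xi_{m,k})+O(\rho+\bar p). \tag{5}
$$

Put $G_m=\sum_kg_{m,k}$ and $\bar G=\frac1S\sum_mG_m$. Then $e^{-s}x^+=y-p\bar G/\omega$. Dividing by $y$ and taking logarithms proves (a).

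By the second identity in (3), one local step changes $\langle t,(e^sz)^2\rangle$ by exactly $\eta^2\langle t,e^{-2s}g^2\rangle$. Sum this over all steps and divide by $S$. Outside $P$, the squared coordinates telescope to $((x^+)^2-x^2)/S$. On $P$, they give the mean of the squared client results minus $x^2$, and that mean equals

$$
(x^+)^2+\eta^2e^{-2s}\frac1S\sum_m(G_m-\bar G)^2 .
$$

The identity in (b) therefore holds with $\Lambda_B=\sum_{i\in B}\Lambda_i$, where

$$
K\Lambda_i=\frac1S\sum_{m,k}g_{m,k,i}^2-\mathbf 1_{i\in P}\,\frac1S\sum_m(G_{m,i}-\bar G_i)^2. \tag{6}
$$

By (5), we may evaluate all gradients at $x^*$ at a cost of $O(\rho+\bar p)$. The first term then has mean $K(\zeta_i^2+\sigma_i^2)$. For the second term, sampling clients without replacement gives

$$
\mathbb E\frac1S\sum_mG_{m,i}^2=K^2\zeta_i^2+K\sigma_i^2,\qquad
\mathbb E\bar G_i^2=\frac{M-S}{S(M-1)}K^2\zeta_i^2+\frac{K\sigma_i^2}S .
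$$

Since $1-\frac{M-S}{S(M-1)}=\chi$, we obtain (1). ∎

Now let $I$ be a closed set on which no $\lambda_B$ vanishes. By (2), the function $\sum_{B\subset I}|\lambda_B|e^{-2s_B}$ has a minimizer among the $s\in\mathcal A$ supported on $I$. Move $x^*$ to the corresponding point of $\Gamma$. The optimality condition becomes

$$
\sum_{B\subset I}|\lambda_B|s_B=0\qquad(s\in\mathcal A). \tag{7}
$$

With this choice of $x^*$, define

$$
\Psi(x)=\max_{s\in\mathcal A}\sum_{i\in I}\omega_i\Big[s_ix_i^2-\tfrac12(e^{2s_i}-1)x_i^{*2}\Big], \tag{8}
$$

$$
D(s)=-\sum_{B\subset I}|\lambda_B|s_Be^{-2s_B},\qquad W(s)=\sum_{B\subset I}|s_B|e^{-2s_B}.
$$

The function $\Psi$ is a Bregman divergence of the kind used in mirror descent.

**Lemma 3 (Lyapunov function).** *The maximum in (8) is attained at $s=s(x)$. Its value is nonnegative, vanishes exactly when $s\mathbf 1_I=0$, and tends to infinity with $\|s\mathbf 1_I\|$. For each $\psi_0>0$ there is $c>0$ such that $\Psi(x)\ge\psi_0$ implies $D(s)\ge cW(s)$ and $W(s)\ge c$.*

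*Proof.* The objective in (8) is concave. Its optimality condition follows from (4) because $I$ is closed. Testing (4) against $s\mathbf 1_I$ gives

$$
\Psi(x)=\sum_{i\in I}\omega_ix_i^{*2}\big(s_ie^{2s_i}-\tfrac12e^{2s_i}+\tfrac12\big).
$$

Each summand is positive unless $s_i=0$, and (2) gives the growth at infinity.

By (7), $D(s)=\sum_{B\subset I}|\lambda_B|s_B(1-e^{-2s_B})$. Thus both $D$ and $W$ are positive when $s\mathbf 1_I\ne0$, and the last claim holds on bounded sets by compactness. Blocks with $s_B>0$ contribute bounded amounts to the sums defining $D$ and $W$, so $D\ge(\min_{B\subset I}|\lambda_B|)W-C$. Finally, $W\to\infty$ as $\|s\mathbf 1_I\|\to\infty$, by (2). ∎

The next lemma is a standard drift bound in the style of Hajek (1982).

**Lemma 4 (Drift).** *Let $(Y_r)$ be adapted, let $\tau$ be a stopping time, and let $\alpha\in(0,1]$ and $Y_0\le L_1<L_2$. Suppose that for $r<\tau$:*

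- *$|Y_{r+1}-Y_r|\le J_r\le J$, where $J_r$ is known at time $r$;*
- *$\mathbb E_r[Y_{r+1}-Y_r]\le-\alpha J_r$ whenever $L_1<Y_r<L_2$.*

*Then $Y$ reaches $L_2$ by time $\min(R,\tau)$ with probability at most $3Re^{-\alpha(L_2-L_1)/J}$.*

*Proof.* We have $e^z\le1+z+z^2$ for $|z|\le1$. While $r<\tau$ and $L_1<Y_r<L_2$, it follows that

$$
\mathbb E_re^{\alpha(Y_{r+1}-Y_r)/J}\le1-\alpha^2J_r/J+\alpha^2J_r^2/J^2\le1 .
$$

An excursion above $L_1$ starts at a value of at most $L_1+J$. By optional stopping, an excursion starting in a given round reaches $L_2$ with probability at most $e^{\alpha}e^{-\alpha(L_2-L_1)/J}$. Sum over the $R$ possible starting rounds. ∎

## B Proof of Theorem 1

Let $I$ be the union of all blocks, and choose $x^*$ as in (7). Put $L=\Psi(\hat x)+1$ and $\Delta_r=F(x^r)-F^*$. It suffices to treat small $\varepsilon$. Choose $U$ so that $\Psi\le L$, $\rho\le\rho_0$ and $F-F^*\le\varepsilon/2$ on $U$. Let $\tau$ be the first round with $\Psi(x^r)\ge L+1$ or $\Delta_r\ge\varepsilon$.

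By Lemmas 1 and 3, the set $\{\Psi\le L+1,\ \rho\le c_0\}$ is compact. On it, $\bar p=O(\eta)$ and one round changes $\rho$ by $O(\eta)$. Since $\Delta\asymp\rho^2$, induction gives $\rho(x^r)\le C\sqrt\varepsilon\le c_0/2$ for all $r<\tau$.

### B.1 Bounding the loss

For $r<\tau$ we have $x^+-x=O(\eta)$ and $\mathbb E_r[x^+-x]=-\eta K\nabla F(x)/\omega+O(\eta^2)$. On the compact set, Lemma 1 gives $\|\nabla F\|^2\asymp\Delta$. Taylor's theorem yields

$$
|\Delta_{r+1}-\Delta_r|\le C\eta,\qquad \mathbb E_r\Delta_{r+1}\le(1-c\eta)\Delta_r+C\eta^2. \tag{9}
$$

Apply Lemma 4 with levels $\varepsilon/2$ and $\varepsilon$. The loss reaches $\varepsilon$ by time $\min(R,\tau)$ with probability at most $3Re^{-c/\eta}$, where $c$ now depends on $\varepsilon$.

### B.2 Bounding the rescaling

Let $q$ be the orthogonal projection of $\omega x^2$ onto $\mathcal A$. As a function of $q$, (8) is the convex conjugate of a smooth superlinear function on $\mathcal A$ with positive definite Hessian. It is therefore smooth, with gradient $s(x)$.

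Lemma 2(b) gives $q^+-q=O(\eta^2)$, so $\Psi$ changes by $O(\eta^2)$ per round. Taking $t=s(x)$ and using $\lambda_B>0$, we obtain

$$
\mathbb E_r\Psi(x^+)-\Psi(x)\le\eta^2K\big[-D(s)+C(\sqrt\varepsilon+\eta)\big].
$$

By Lemma 3, the right side is at most $-c\eta^2$ when $\Psi\ge L$, provided $\varepsilon$ and $\eta$ are small. By Lemma 4, $\Psi$ reaches $L+1$ by time $\min(R,\tau)$ with probability at most $3Re^{-c/\eta^2}$.

### B.3 Completing the proof

Take $\Omega_R=\{\tau>R\}$. The two estimates give the probability bound. Since $\Delta_r\ge0$ for $r\le\tau$, inequality (9) gives

$$
\mathbb E[\Delta_{r+1}\mathbf 1_{\tau>r+1}]\le(1-c\eta)\,\mathbb E[\Delta_r\mathbf 1_{\tau>r}]+C\eta^2 .
$$

Iterating proves the error bound. ∎

## C Proof of Theorem 2

Under (i), choose $x^*$ as in (7) and assume $\Psi(\hat x)>0$. By Lemma 3, this excludes only the points $e^sx^*$ with $s$ in a proper subspace of $\mathcal A$.

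We choose small constants in the order $p_*$, then $\rho_*\le p_*$, then $\eta$. Write $s_r,\rho_r,\bar p_r$ for the quantities of Lemma 2 in round $r$, and define

$$
\tau=\min\{r:\rho_r>\rho_*\ \text{ or }\ \bar p_r>p_*\}.
$$

Choose $U$ small enough that $\rho\le\rho_*$ and $s(\cdot)$ is bounded on $U$. Lemmas 1 and 2(a) give

$$
\rho_{r+1}\le C_1p_*,\qquad\|s_{r+1}-s_r\|\le C_1p_*\qquad(r<\tau), \tag{10}
$$

with $C_1$ independent of $p_*$. In particular, $\rho_\tau$ is small enough for Lemma 1 to apply. So $\rho_\tau>\rho_*$ implies

$$
F(x^\tau)-F^*\ge c\rho_*^2=:\varepsilon .
$$

It remains to show that $\tau$ is polynomial in $1/\eta$ and that $\rho_\tau>\rho_*$ with high probability.

### C.1 Bounding the exit time

The inequality $\bar p_r\le p_*$, together with (2) and (10), gives

$$
\|s_r\|\le C\log(1/\eta)\qquad(r\le\tau). \tag{11}
$$

*Case (ii).* Put $Y_r=\langle t,\omega(x^r)^2\rangle$. For small $p_*$ and $r<\tau$, Lemma 2(b) and (11) give

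$$
\mathbb E_r[Y_{r+1}-Y_r]\ge\eta^2K\sum_B|t_B|\,e^{-2s_{r,B}}\big(|\lambda_B|-Cp_*\big)\ge\eta^{C}.
$$

By (11), $|Y_r|\le\eta^{-C}$ for $r\le\tau$. Optional stopping gives $\mathbb E\tau\le\eta^{-C'}$.

*Case (i).* Put $\psi_0=\Psi(\hat x)/3$, and shrink $U$ so that $\Psi\ge2\psi_0$ on it. Let $\tau'$ be the minimum of $\tau$ and the first round with $\Psi\le\psi_0$. Using $s_r$ as a candidate in (8) at $x^{r+1}$ gives

$$
\Psi(x^{r+1})-\Psi(x^r)\ge X_r:=\big\langle s_r\mathbf 1_I,\ \omega\big((x^{r+1})^2-(x^r)^2\big)\big\rangle .
$$

For $r<\tau'$ and small $p_*$, Lemmas 2(b) and 3 give

$$
|X_r|\le C\eta^2W(s_r),\qquad
\mathbb E_rX_r\ge\eta^2K\big[D(s_r)-Cp_*W(s_r)\big]\ge c\eta^2W(s_r)\ge c'\eta^2 .
$$

By (11), $\Psi(x^r)\le\eta^{-C}$ for $r\le\tau$. Optional stopping gives $\mathbb E\tau'\le\eta^{-C'}$.

For $\Psi$ to fall to $\psi_0$, the process $-\sum_{j<r}X_j$ must rise from $0$ to $\psi_0$. Its increments are at most $C\eta^2W(s_r)\le C\eta\log(1/\eta)$, by (11) and $\bar p_r\le p_*$. By Lemma 4, this happens by time $\min(R,\tau')$ with probability at most

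$$
3R\exp\Big(-\frac{c}{\eta\log(1/\eta)}\Big).
$$

In both cases, take $R=\lfloor\eta^{-C'-1}\rfloor$. Markov's inequality then gives

$$
\Pr(\tau\le\eta^{-C'-1})\to1\qquad(\eta\to0), \tag{12}
$$

uniformly over $x^0\in U$.

### C.2 The exit increases the loss

Call a round $r<\tau$ *fast* if $\bar p_r\ge p_*/2$. Initially $\bar p=O(\eta)$, and by (10), $\log\bar p_r$ changes by at most $2C_1p_*$ per round. Thus $\bar p_\tau>p_*$ requires at least $c/p_*$ fast rounds.

In a fast round, the maximum $\bar p_r$ is attained on some block $B$, since $\eta<p_*/2$. By Assumption 3, some client $m$ has two samples $\xi,\xi'$ for which

$$
v=\nabla f_m(x^*;\xi)-\nabla f_m(x^*;\xi')
$$

is nonzero on $B$. Fix one such choice for each block. By (3), $vx^*\perp\mathcal A$, so $|\langle vx^*,\ell(x)\rangle|\le C\rho(x)$.

Condition on a client list that contains $m$, and on every sample of the round except the first sample of $m$. Compare the two outcomes in which that sample is $\xi$ and $\xi'$. By Lemma 2(a), their values of $\langle vx^*,\ell(x^+)\rangle$ differ by at least

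$$
\frac1S\sum_i\frac{p_iv_i^2}{\omega_i}-Cp_*^2\ge cp_* .
$$

If $\rho_*$ is a sufficiently small multiple of $p_*$, at least one of the two outcomes has $\rho(x^+)>\rho_*$. Every fast round therefore ends with $\rho>\rho_*$ with conditional probability at least $\pi_0=1/(M\max_m|\mathcal D_m|)$. Consequently,

$$
\Pr(\tau<\infty,\ \rho_\tau\le\rho_*)\le(1-\pi_0)^{c/p_*}.
$$

Choose $p_*$ so that this is at most $\delta/2$. Together with (12), this proves the theorem. ∎

## D Proofs of the corollaries

*Proof of Corollary 1.* Every stability claim follows from (1) and Theorem 1. For instability, note first that condition (ii) holds if $\lambda_B$ has one sign on all incoming blocks of some neuron and the opposite sign on all its outgoing blocks. Indeed, we can take $t$ to be plus or minus the rescaling of that neuron. This proves item 4, because server-side blocks have $\lambda_B>0$.

In item 2, $K>K^*$ gives a block with $\lambda_B<0$. If the other block of the same neuron is positive, (ii) holds. If it is negative, (i) holds for that neuron.

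In item 3, if all layers are above the threshold, (i) holds. If some are above and some below, two adjacent layers have opposite signs, and any neuron between them gives (ii). ∎

*Proof of Corollary 2.* We use the concentration inequality for permutations of Adamczak, Chafaï and Wolff (2016, Theorem 3.1). If $\varphi$ is convex and $L$-Lipschitz on $[0,1]^N$, and $Z$ is its value at a uniformly permuted fixed vector, then $\Pr(|Z-\mathbb EZ|\ge t)\le2e^{-ct^2/L^2}$. This implies $\operatorname{Var}Z\le CL^2$, and hence

$$
\Pr\big(|Z-(\mathbb EZ^2)^{1/2}|\ge t\big)\le Ce^{-c't^2/L^2}.
$$

The quantity $\zeta_i$ is a seminorm of the permuted vector $(g_{j,i})_j$, bounded by $N^{-1/2}$ times its Euclidean norm. After scaling the entries to $[0,1]$, we may take $L=2\sqrt{\kappa v_i/N}$. The entries sum to zero, so sampling without replacement gives $\mathbb E\zeta_i^2=v_i\frac{M-1}{N-1}$.

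Put $z_i=\zeta_i^2/\mathbb E\zeta_i^2$. Take $t=\frac\gamma{10}(\mathbb E\zeta_i^2)^{1/2}$ and use a union bound. With the stated probability, $|z_i-1|\le\gamma/4$ for all $i$.

On this event $\zeta_i^2\le\frac58v_i$, so $\sigma_i^2=(v_i-\zeta_i^2)/b>0$ and Assumption 3 holds. For FedAvg,

$$
\frac{Mb\,\lambda_i}{v_i}=1-z_i\Big[1+(\Theta-1)\frac{N-M}{N-1}\Big].
$$

Since $\frac{N-M}{N-1}\ge\frac12$, this is positive for all $i$ when $\Theta\le1-\gamma$, and negative for all $i$ when $\Theta\ge1+\gamma$. Apply Theorems 1 and 2(i). ∎

*Proof of Corollary 3.* On the compact set of Appendix B, all coordinates are bounded away from zero and the client results differ by $O(\eta)$. The signed root mean square therefore differs from the mean by $O(\eta^2)$, and (9) remains valid. Its square is exactly the mean of the squares, so the variance term disappears from (6). Appendix B now applies with $\lambda_B=\zeta_B^2+\sigma_B^2>0$. ∎

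## E Proof of Theorem 3

Assumptions 1–3 hold with $\mathcal A=\mathbb R(1,-1)$, and both blocks have $\zeta_B^2/\sigma_B^2=\zeta^2/\sigma^2$. The first claim follows from Theorem 1.

Suppose that $M(K-1)\zeta^2>\sigma^2$. Then $Q$ is strictly increasing on $[0,1]$, with $Q(0)<0$ and $Q(1)=K[(K-1)\zeta^2-\sigma^2/M]>0$. So $\theta_*$ exists and is unique. Write

$$
w=au,\quad z=w-\bar w,\quad\beta=a^2-u^2,\quad h=a^2+u^2=\sqrt{\beta^2+4w^2},\quad p=\eta h,\quad\theta=1-p .
$$

By symmetry, assume that the initial value $\beta_0$ is positive. Put $\nu_{m,k}=\xi_{m,k}-\mu_m$, let $\bar\nu_k$ be its mean over the clients, and let $\Xi$ bound all $|\nu_{m,k}|$. The estimates below are uniform on the region

$$
\beta\ge\beta_0/2,\qquad p\le1,\qquad|z|\le\Xi+1. \tag{13}
$$

### E.1 Finding the recursion

A local step with residual $g=w-\xi$ maps

$$
w\mapsto w-\eta hg+\eta^2g^2w,\qquad h\mapsto h(1+\eta^2g^2)-4\eta gw .
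$$

Since $2|w|\le h$, the value of $h$ changes by a factor $1+O(\eta)$ within a round. Each local step is thus $w\mapsto w-pg+O(\eta p)$. The local displacements of $a$ and $u$ are $O(\eta\sqrt h)$, so the product of their means differs from the mean of their products by $O(\eta p)$. Hence

$$
g_{m,k}=\theta^k(w-\mu_m)+p\sum_{j<k}\theta^{k-1-j}\nu_{m,j}-\nu_{m,k}+O(\eta), \tag{14}
$$

$$
z^+=\theta^Kz+p\sum_{j<K}\theta^{K-1-j}\bar\nu_j+O(\eta p). \tag{15}
$$

In particular, $|z^+|\le\theta^K|z|+(1-\theta^K)\Xi+C\eta p$. Since $1-\theta^K\ge p$, the bound $|z|\le\Xi+1$ is preserved.

A local step multiplies $a\pm u$ by $1\mp\eta g$. With $G_m=\sum_kg_{m,k}$ and its client mean $\bar G$, we get

$$
\frac{\beta^+}{\beta}=\Big[\frac1M\sum_m\prod_k(1-\eta g_{m,k})\Big]\Big[\frac1M\sum_m\prod_k(1+\eta g_{m,k})\Big]
=1+\frac{\eta^2}M\sum_m\Big[(G_m-\bar G)^2-\sum_kg_{m,k}^2\Big]+O(\eta^3).
$$

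Put $A=\Sigma_K(\theta^2)$ and $V=\frac{\sigma^2}M\frac{1-\theta}{1+\theta}$. Summing (14) gives

$$
G_m=\Sigma_K(\theta)(w-\mu_m)-\sum_{j<K}\theta^{K-1-j}\nu_{m,j}+O(\eta).
$$

Up to errors $O(\eta)$, we therefore have

$$
\mathbb E_r\frac1M\sum_m(G_m-\bar G)^2=\Sigma_K(\theta)^2\zeta^2+\Big(1-\frac1M\Big)A\sigma^2,
$$

$$
\mathbb E_r\frac1M\sum_{m,k}g_{m,k}^2=A(z^2+\zeta^2)+\sigma^2\Big[K+\frac{1-\theta}{1+\theta}(K-A)\Big].
$$

Using the identity $\Sigma_K(\theta)^2-A=2\theta\Sigma_K(\theta)\Sigma_{K-1}(\theta)/(1+\theta)$, we obtain

$$
\mathbb E_r\log\frac{\beta^+}\beta=\eta^2\Big[\frac{2Q(\theta)}{1+\theta}-A(z^2-V)\Big]+O(\eta^3). \tag{16}
$$

Squaring (15) gives

$$
\mathbb E_r(z^+)^2-z^2=-(1-\theta^2)A(z^2-V)+O(\eta p). \tag{17}
$$

### E.2 Removing the fluctuating term

Define

$$
\phi=\frac{2\eta}{2-\eta\beta}\int_{\bar w}^{w}\frac{v-\bar w}{\sqrt{\beta^2+4v^2}}\,dv,\qquad Y=\log(\eta\beta)-\phi .
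$$

On (13), we have $\phi=O(\eta)$, $h\asymp\beta$ and $p=\eta\beta+O(\eta)=e^Y+O(\eta)$.

In one round, $\beta$ changes by a factor $1+O(\eta^2)$, which changes $\phi$ by $O(\eta^3)$. Also $w^+-w=O(\eta h)$. Replacing the square root by $h$ between $w$ and $w^+$ therefore changes the integral by $O((w^+-w)^2/h^2)=O(\eta^2)$. It follows that

$$
\phi^+-\phi=\frac{\eta}{h(2-p)}\big[(z^+)^2-z^2\big]+O(\eta^3)=\frac{\eta^2}{1-\theta^2}\big[(z^+)^2-z^2\big]+O(\eta^3).
$$

Combining this with (16) and (17) cancels the term $A(z^2-V)$:

$$
|Y^+-Y|\le C\eta^2,\qquad \mathbb E_r[Y^+-Y]=\eta^2\,\frac{2Q(1-e^Y)}{2-e^Y}+O(\eta^3). \tag{18}
$$

### E.3 Passing to the limit

Let $Y_*=\log(1-\theta_*)$, and fix $\gamma>0$ with $Y_*+2\gamma<0$. Stop when $Y$ leaves $(Y_0-\frac12,\,Y_*+2\gamma)$. Until then, (13) holds for small $\eta$. By (18), the drift is at least $c\eta^2$ below $Y_*-\gamma$, and at most $-c\eta^2$ above $Y_*+\gamma$.

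Apply Lemma 4 to $Y$ and to $-Y$. With probability $1-O(Re^{-c/\eta^2})$, the process is not stopped by round $R$, and it does not fall to $Y_*-2\gamma$ after first reaching $Y_*-\gamma$.

Since $Y_0=\log(\eta\beta_0)$, optional stopping shows that the expected time to reach $Y_*-\gamma$ or be stopped is $O(\eta^{-2}\log(1/\eta))=o(R)$. As $\gamma$ was arbitrary,

$$
\max_{R/2\le r\le R}|\theta_r-\theta_*|\to0\quad\text{in probability}.
$$

This proves the limit of $\eta\|x^R\|^2$.

Finally, compare (15) on $[R/2,R]$ with the recursion that has the same noise, the fixed coefficient $\theta_*$ and no remainder. That recursion is a contraction and $z$ is bounded, so the difference at round $R$ tends to zero in probability. Hence $z_R$ converges in distribution to

$$
(1-\theta_*)\sum_{j\ge0}\theta_*^j\,\bar\nu_j ,
$$

where the $\bar\nu_j$ are independent, with mean zero and variance $\sigma^2/M$. This limit has variance $\frac{\sigma^2}M\frac{1-\theta_*}{1+\theta_*}$. Since $F-F^*=z^2/2$, the theorem follows. ∎

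## F Related work and limitations

**Sharpness in federated training.** Dinh et al. (2017) observed that rescaling can make a ReLU minimum arbitrarily sharp. Gu et al. (2023) described the slow motion of Local SGD along minima when all workers sample from the same distribution. That case has $\zeta=0$, and Corollary 2 shows that fixed random shards can behave differently. Collins et al. (2022) analyzed FedAvg on two-layer linear networks initialized at the scale $\eta^{-1/2}$. In Theorem 3, FedAvg reaches this scale from a start that does not depend on $\eta$. Khandelwal et al. (2026) studied progressive sharpening in federated training experimentally.

**Limitations.**

1. The results are local and require Assumption 2. They do not cover minima on a ReLU kink or networks with further flat directions.
2. They concern a small constant learning rate, sampling with replacement and no weight decay. They do not rule out convergence when $\eta$ is tuned to the horizon or suitably decreased.
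3. Theorem 2 gives a hitting time and an instance-dependent level $\varepsilon$. Persistence of the error is proved only in Theorem 3.
4. Deep networks with mixed signs inside a layer are classified only when condition (i) or (ii) applies.
5. We report no experiments. Those of Li and Lyu (2023a) use weight decay and large networks, so they fall outside our assumptions, and the agreement with them is only qualitative.
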